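# Adversarial Bandits with Knapsacks and Bursty Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial bandits with knapsacks, a learner chooses among $K$ arms for $T$ rounds under a hard budget. For example, an advertiser must decide whether to spend now or to save for opportunities that may never come. This dilemma rules out sublinear regret against all fixed distributions over arms. We ask how the regret depends on how unevenly the comparator spends. For distributions that keep to the budget rate on windows of length $w$, the best known bound is $\tilde O(K\sqrt T+\sqrt{wT})$, for one resource. We show that the optimal regret is $\tilde\Theta(\sqrt{KT}+w)$ for any fixed number of resources. We then remove the window assumption. The *burst* $\Delta(x)$ of a distribution $x$ is its largest overspending on any interval. We give one algorithm whose regret is $\tilde O(\sqrt{KT}+\sqrt K\,\Delta(x))$ against every $x$ simultaneously. With $N$ experts, its regret against each expert $h$ is $\tilde O(\sqrt{KT\ln N}+\Delta(h)\sqrt{\ln N})$. For long enough horizons, both bounds are optimal up to logarithmic factors, even among algorithms that are told the burst in advance.

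## 1 Introduction

Bandits with knapsacks (BwK) model repeated decisions that consume limited resources, as in bidding, pricing and procurement (Badanidiyuru et al., 2018). In each round the learner pulls an arm and observes only that arm's reward and cost. When an adversary chooses the rewards and costs, every learner has linear regret against the best fixed distribution over arms. Immorlica et al. (2022) prove this and ask for a weaker benchmark that can be matched.

The comparator in their hard instance spends its whole budget in half of the horizon. A comparator that spends evenly in every round causes no difficulty. Most natural comparators lie in between. For example, a fixed bidding rule spends more by day than by night, yet keeps to its monthly budget. This suggests the following question:

<p align="center"><em>How much regret must a learner pay for the unevenness of its comparator's spending?</em></p>

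The best available answer is due to Braverman et al. (2025). For one resource, they obtain regret $\tilde O(K\sqrt T+\sqrt{wT})$ against fixed distributions that respect the budget rate on every window of a known length $w$. Their lower bound concerns a stronger comparator, which may change its distribution in every window. Two questions remain.

1. What is the optimal regret against fixed distributions that are paced over windows of length $w$?
2. Can one algorithm, given no window or other tolerance, achieve the optimal regret against every comparator as a function of that comparator's own unevenness?

We answer both up to logarithmic factors. Our upper bounds hold with high probability against an adaptive adversary.

### 1.1 Contributions

In this summary, the number of resources and the budget per round are constants.

**An impossibility result for bursty comparators.** Let $\Delta(x)$ be the largest amount by which $x$ overspends on an interval. Competing with fixed distributions of burst $\Delta$ costs $\Omega(\sqrt K\Delta)$ when $T\ge K^2\Delta$. Competing with $N$ experts of burst $\Delta$ costs $\Omega(\Delta\sqrt{\ln N})$ when $T\ge2\Delta\log_2N$ (Theorem 1).

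**Our results for a known window.** The optimal regret in the first question is $\tilde\Theta(\sqrt{KT}+w)$ (Theorems 2 and 3). Windows of length up to $\sqrt{KT}$ therefore cost only logarithmic factors. For fixed $K$ and $w=\sqrt T$, the rate improves from $T^{3/4}$ to $T^{1/2}$. The algorithm solves one small concave program per round, whereas the earlier one runs over a cover of the simplex.

**Our results for arbitrary comparators.** One algorithm has regret $\tilde O(\sqrt{KT}+\sqrt K\Delta(x))$ against all fixed distributions at once. With expert advice, it has regret $\tilde O(\sqrt{KT\ln N}+\Delta(h)\sqrt{\ln N})$ against all experts at once (Theorem 4 and Corollary 1). In particular, it has regret $\tilde O(\sqrt{KT})$ against every budget-feasible distribution if the costs arrive in random order, or repeat with an unknown period of at most $\sqrt T$. The rewards may be adversarial in both cases.

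### 1.2 Related work

Much of the work on adversarial BwK bounds a competitive ratio (Immorlica et al., 2022; Kesselheim and Singla, 2020; Castiglioni et al., 2022). Other work limits the non-stationarity of the whole environment (Liu et al., 2022; Fikioris and Tardos, 2023; Stradi et al., 2026). Balseiro et al. (2023) treat corrupted and periodic inputs when each request is seen before the decision. Our bounds depend on the spending of the comparator alone.

The closest work is Braverman et al. (2025). They compete with strategies in a class $F$ whose spending is within earth mover's distance $D$ of a paced pattern. For known $D$, their regret is $\tilde O(\sqrt{KT\ln|F|}+\sqrt D)$. The burst is at most $\sqrt{8D}$ and can be far smaller (Section 5.3). Their bound can still be the better one for very large classes.

With full information and soft constraints, the basic impossibility result is due to Mannor et al. (2009). Liakopoulos et al. (2019) introduce the window benchmark and obtain regret and violation $O(w^{1/3}T^{2/3})$. Sinha and Vaze (2024) study the window condition when there is no objective. Bounding the excess on all intervals is the burstiness condition of Cruz (1991). Blum and Shao (2020) impose it on a secondary loss of every expert, and bound both regret and excess by $O(\sqrt{\Delta T\ln N})$ by limiting switches.

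We use several known tools:

- implicit exploration (Kocák et al., 2014; Neu, 2015);
- multi-scale entropy (Bubeck et al., 2019);
- the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989);
- a discrete form of the inequality of Young (1936).

Weighting a constraint by the already updated multiplier appears in Sinha and Vaze (2024). Reacting faster inside a block, in order to profit from trends, appears in a different problem in Kanade et al. (2012).

## 2 Model

There are $K$ arms, $m$ resources and $T\ge2$ rounds. Each resource has budget $\rho T$, where $\rho\in(0,1]$. In round $t$ the adversary, who may see the past, chooses rewards $r_t(a)\in[0,1]$ and costs $c_t(a)\in[0,1]^m$. One *null* arm always has zero reward and zero cost. The adversary also chooses a distribution $\xi_{t,h}$ over arms for each expert $h\in[N]$. The learner sees this advice, pulls $a_t$, and observes $r_t(a_t)$ and $c_t(a_t)$. It may never exceed a budget.

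A *mixture* is a distribution $x$ over experts. We write $r_t(x)=\sum_{h,a}x_h\xi_{t,h}(a)r_t(a)$ and extend other functions of arms in the same way. Functions of experts are extended linearly to mixtures. *Fixed distributions* are the special case in which $N=K$ and expert $h$ always recommends arm $h$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathrm{unif}$ is a uniform distribution, and $\delta\in(0,1)$ is a failure probability. We put
$$L=\ln(8NmT^3/\delta),\qquad \Pi=\{\lambda\in\mathbb R^m_{\ge0}:\|\lambda\|_1\le1\}.$$
We call the elements of $\Pi$ *prices*. The notation $\tilde O$ hides powers of $\ln(KmT/\delta)$.

### 2.1 Regret notions

The regret against $x$ and the burst of $x$ are
$$\mathrm{Reg}(x)=\sum_{t=1}^T\big(r_t(x)-r_t(a_t)\big),\qquad \Delta(x)=\max_{i\in[m]}\max_I\sum_{t\in I}\big(c_{t,i}(x)-\rho\big).$$
Here $I$ ranges over intervals of rounds, including the empty one. The comparator collects reward in all $T$ rounds, so our upper bounds also hold if it must stop when its budget runs out.

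We call $x$ *$w$-paced* if it spends at most $\rho w$ of each resource on each complete window $\{(e-1)w+1,\dots,ew\}$. This is weaker than the sliding-window condition, which requires the same of every $w$ consecutive rounds. A $w$-paced mixture has $\Delta(x)\le2w$.

### 2.2 Assumptions

Our bounds scale with a number $\Lambda$ that converts resources into reward.

**Assumption 1.** Either $\Lambda=1/\rho$, or $m=1$ and $r_t(a)\le\Lambda c_t(a)$ for all $t$ and $a$.

The first option is always available. The second is the setting of Braverman et al. (2025). In both, $r_t(a)\le\Lambda$, so the *loss* $\ell_t(a)=2-r_t(a)/\Lambda$ lies in $[1,2]$.

### 2.3 Common tools

**Stopping.** We describe algorithms that ignore the hard budget. The actual learner follows such an algorithm until some resource has less than one unit left, and then pulls the null arm. In the analysis, the algorithm keeps drawing arms $a_t$ and receiving their feedback after that time. For this unstopped run, define
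$$\mathrm{Gap}_\tau(x)=\sum_{t\le\tau}\big(\ell_t(a_t)-\ell_t(x)\big)+\max_{\lambda\in\Pi}\Big\langle\lambda,\sum_{t\le\tau}\big(c_t(a_t)-\rho\mathbf 1\big)\Big\rangle .$$

**Lemma 1.** *The actual learner has $\mathrm{Reg}(x)\le\Lambda\big(1+\max_{0\le\tau\le T}\mathrm{Gap}_\tau(x)\big)$.*

*Proof.* This is immediate if the learner never stops. Otherwise it stops after a round $\tau$ by which it has spent more than $\rho T-1$ of some resource.

Suppose $\Lambda=1/\rho$. The second term of $\mathrm{Gap}_\tau$ is at least $\rho(T-\tau)-1$, and $x$ earns at most $T-\tau$ after round $\tau$. Hence $\mathrm{Reg}(x)\le\Lambda(1+\mathrm{Gap}_\tau(x))$.

In the other case, stopping forfeits reward at most
$$\Lambda\sum_{t>\tau}c_t(a_t)\le\Lambda\Big(1+\sum_{t\le T}(c_t(a_t)-\rho)\Big).$$
Hence $\mathrm{Reg}(x)\le\Lambda(1+\mathrm{Gap}_T(x))$. ∎

**Estimation.** Both algorithms choose a mixture $x_t$ from the past and draw $a_t$ from $p_t=\sum_hx_{t,h}\xi_{t,h}$. For a parameter $\gamma\in[1/T,1]$, let
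$$\omega_t(h)=\frac{\xi_{t,h}(a_t)}{p_t(a_t)+\gamma},\qquad \varepsilon_t=\frac{\gamma}{p_t(a_t)+\gamma}.$$

**Lemma 2.** *For every mixture $x$, $\ |1-\omega_t(x)|\le\gamma^{-1}\mathrm{KL}(x\|x_t)+2\varepsilon_t$.*

*Proof.* We have $\omega_t(x_t)=1-\varepsilon_t$, $\gamma\omega_t(h)\le1$ and $\gamma\sum_hx_{t,h}\omega_t(h)^2\le\varepsilon_t$. By the variational formula for KL and the bound $e^z\le1+z+z^2$ for $z\le1$,
$$\pm\omega_t(x)-\gamma^{-1}\mathrm{KL}(x\|x_t)\le\gamma^{-1}\ln\sum_hx_{t,h}e^{\pm\gamma\omega_t(h)}\le\pm\omega_t(x_t)+\varepsilon_t .\qquad∎$$

Let $\mathbb E_t$ denote expectation over the draw of $a_t$ alone. The noise in the cost estimate and its partial sums are
$$\nu_t(x)=\omega_t(x)c_t(a_t)-\mathbb E_t[\omega_t(x)c_t(a_t)],\qquad M_t(x)=\sum_{s<t}\nu_s(x).$$
The estimate is biased downwards, so in every coordinate
$$\omega_t(x)c_t(a_t)\le c_t(x)+\nu_t(x).\tag{1}$$

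For a finite real sequence $z$, let
$$V(z)=\max_{t_0<t_1<\cdots}\sum_u(z_{t_u}-z_{t_{u-1}})^2 .$$
This is a convex function of $z$. Write $\mathcal V_\tau(x)=\sum_{i=1}^mV\big((M_{t,i}(x))_{t\le\tau+1}\big)$.

**Lemma 3.** *Let each $\lambda_t\in\Pi$ be determined before $a_t$ is drawn. With probability at least $1-\delta$, the following hold for all $\tau\le T$, all intervals $I$ and all mixtures $x$:*

*(a)* $\sum_{t\le T}\varepsilon_t\le2\gamma KT+L$;

*(b)* $\sum_{t\in I}\omega_t(x)\le2|I|+L/\gamma$;

*(c)* $\displaystyle\sum_{t\le\tau}\Big(\ell_t(a_t)\omega_t(x)+\langle\lambda_t,\nu_t(x)\rangle\Big)+\frac{\gamma}{40mL}\mathcal V_\tau(x)\le\sum_{t\le\tau}\ell_t(x)+\frac{19L}\gamma.$

The proof is in Appendix A. Part (c) says that the bias of the loss estimates pays for the variation of the cost noise.

## 3 Impossibility result for bursty comparators

We first show that the burst must appear in the regret, multiplied by a measure of the size of the comparator class. The proof adapts the random-walk construction of Braverman et al. (2025).

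**Theorem 1.** *Let $m=1$ and $\rho=1/2$, and let $n,\Delta$ be positive integers. Suppose that either*

*(a) the comparators are $N\ge2^n$ experts, $K\ge2$ and $T\ge2n\Delta$; or*

*(b) the comparators are the fixed distributions, $K\ge2n+1$ and $T\ge2n^2\Delta$.*

*There is a randomized oblivious adversary with $r_t\le c_t$ against which every learner, even with full information, has*
$$\mathbb E\max_{x:\,\Delta(x)\le\Delta}\mathrm{Reg}(x)\ge\Delta\sqrt n/16 .$$

*Proof.* Let $H=\lceil2\sqrt n\rceil\le3\sqrt n$. Let $R_0=1/2,R_1,\dots,R_n$ be a symmetric random walk with steps $\pm1/(2H)$, absorbed at $0$ and $1$. By Kolmogorov's inequality, it is absorbed with probability at most $n/H^2\le1/4$.

Set $\theta=1/2$ in case (a) and $\theta=1/(2n)$ in case (b). The horizon begins with $n$ phases, each consisting of two halves of length $\Delta/(2\theta)$. The reward of every arm is its cost times a common ratio. This ratio is $R_{u-1}$ in the first half of phase $u$, $R_u$ in the second half, and $R_n$ after the last phase.

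For each $s\in\{\pm1\}^n$ we provide a comparator $x_s$. Its cost is $1/2-s_u\theta$ in the first half of phase $u$, $1/2+s_u\theta$ in the second half, and $1/2$ after the last phase.

- In case (a), $x_s$ is an expert that mixes the null arm with an arm of cost $1$.
- In case (b), there is an arm $(u,b)$ for each $u\in[n]$ and $b\in\{\pm1\}$. It costs $(1-b)/2$ and $(1+b)/2$ in the two halves of phase $u$, and $1/2$ at all other times. The distribution $x_s$ is uniform on the arms $(u,s_u)$.

Any further arms or experts behave like the null arm.

The cumulative spending of $x_s$ stays within $\Delta/2$ of $t/2$, so $\Delta(x_s)\le\Delta$. Choose $s_u$ to agree with the sign of $R_u-R_{u-1}$. The expected reward of this comparator is
$$\frac T4+\frac\Delta2\sum_u\mathbb E|R_u-R_{u-1}|\ge\frac T4+\frac\Delta2\cdot\frac{3n}{8H}\ge\frac T4+\frac{\Delta\sqrt n}{16}.$$

The learner's spending in a round does not depend on later steps of the walk. By the martingale property, its expected reward is $\mathbb E[R_n\sum_tc_t(a_t)]\le(T/2)\,\mathbb ER_n=T/4$. ∎

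The usual bandit lower bounds also apply. Give every non-null arm cost $1/2$ and rewards in $[0,1/2]$. Then the budget never binds, and all bursts are zero. For $3\le K\le T$, the regret against fixed distributions is $\Omega(\sqrt{KT})$ (Auer et al., 2002). If also $N\ge K$ and $T\ge K\ln N$, the regret against experts is $\Omega(\sqrt{KT\ln N/\ln K})$ (Seldin and Lugosi, 2016).

## 4 Results for a known window

In this section the comparators are fixed distributions, and the learner knows $w\le T$.

### 4.1 Lower bound

**Theorem 2.** *Let $m=1$, $\rho=1/2$ and $3\le K\le T$, and let $w$ be an even divisor of $T$. Every learner has worst-case expected regret $\Omega(\sqrt{KT}+w)$ against the best fixed distribution that satisfies the sliding-window condition.*

*Proof.* The first term was explained above. For the second, use case (b) of Theorem 1 with $n=1$ and $\Delta=w/2$, but repeat the costs of the single phase with period $w$. Both non-null arms now spend exactly $w/2$ on every $w$ consecutive rounds. The reward ratio is constant after the first period, so the comparator's reward and the bound on the learner's reward are unchanged. The expected regret is at least $w/32$. ∎

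### 4.2 Algorithm

A primal-dual algorithm charges each arm for its spending at the price of the moment. If a comparator's bursts coincide with high prices, it is charged too much, although it balances its spending over the window. Slowing the price limits this error, and leads to the term $\sqrt{wT}$.

We instead keep the spending of the current window in a buffer $q$, and settle it at a single price when the window closes. Until then, the mixture and the price are chosen by *maximizing* one potential in both variables:
$$F(x,\lambda)=S(x)+\langle\lambda,U-q(x)\rangle-\tfrac4\gamma\mathrm{KL}(x\|\mathrm{unif})-2\beta\|\lambda\|^2+\beta\|\lambda-\mu\|^2 .$$
Here $S$ is a score, $U$ tracks the learner's spending, and $\mu$ is the last settlement price.

Under bandit feedback, the settlement price is correlated with the noise in the buffer. The last term of $F$ produces a gain whenever that price moves, and this gain pays for the correlation.

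**Algorithm 1.** Set $\gamma=\min\{1/w,\,L\sqrt{m/(KT)}\}$ and $\beta=10mL^2/\gamma$. Initialize $S(h)\in\mathbb R$ and $q(h),U,\mu\in\mathbb R^m$ to zero. For $t=1,\dots,T$:

1. Maximize $F$ over mixtures and prices. Let $x_t$ be the maximizing mixture, and draw $a_t\sim p_t$.
2. For each $h$, add $\ell_t(a_t)(1-\omega_t(h))$ to $S(h)$ and add $\omega_t(h)c_t(a_t)$ to $q(h)$. Add $c_t(a_t)$ to $U$.
3. If $w$ divides $t$, perform these updates in order:
   - $U\leftarrow U-\rho w\mathbf 1$;
   - $\mu\leftarrow\arg\max_{\lambda\in\Pi}\{\langle\lambda,U\rangle-2\beta\|\lambda\|^2\}$;
   - $S(h)\leftarrow S(h)-\langle\mu,q(h)-\rho w\mathbf 1\rangle$ and then $q(h)\leftarrow0$, for each $h$.

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 1 satisfies, for every $w$-paced distribution $x$,*
$$\mathrm{Reg}(x)=O\Big(\Lambda\big(L\sqrt{mKT}+mL^2w\big)\Big).$$

We use a standard consequence of first-order optimality. Suppose that $z^*$ maximizes $F$ on a convex set, $\Psi$ is differentiable at $z^*$, and $F+\Psi$ is concave. Then
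$$F(z)\le F(z^*)-D_\Psi(z,z^*),\tag{2}$$
where $D_\Psi$ is the Bregman divergence. In our applications the maximizing distribution has full support, because entropy has infinite slope at the boundary.

*Proof.* The claim is trivial if $K>T$, so assume $K\le T$. Then $\gamma\in[1/T,1]$. Let $\mu_e$ be the price at which window $e$ is settled, with $\mu_0=0$. We work on the event of Lemma 3, applied with $\lambda_t=\mu_{e-1}$ for $t$ in window $e$. Write $\Phi=\max F$, which is initially $0$.

*Concavity.* By Lemma 3(b), all buffer entries lie in $[0,3L/\gamma]$. Consider
$$\langle\lambda,q(x)\rangle+\gamma^{-1}\mathrm{KL}(x\|\mathrm{unif})+\beta\|\lambda\|^2 .$$
Its second derivative in a direction $(\dot x,\dot\lambda)$ is at least
$$\gamma^{-1}\|\dot x\|_1^2+2\beta\|\dot\lambda\|^2-6\sqrt m\,L\gamma^{-1}\|\dot x\|_1\|\dot\lambda\| .$$
This is nonnegative because $2\beta/\gamma\ge9mL^2/\gamma^2$. Hence $F+\frac3\gamma\mathrm{KL}(x\|\mathrm{unif})$ is jointly concave. In particular, step 1 is a concave program in $K+m$ variables. By (2),
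$$F(x,\lambda)\le\Phi-\tfrac3\gamma\mathrm{KL}(x\|x_t).$$

*Step 2.* This step adds $(\ell_t(a_t)+\langle\lambda,c_t(a_t)\rangle)(1-\omega_t(x))$ to $F(x,\lambda)$. The addition is at most $3|1-\omega_t(x)|$. By Lemma 2 and the last display, $\Phi$ increases by at most $6\varepsilon_t$.

*Step 3.* Let $F$ and $F'$ be the potentials just before and just after window $e$ is settled. The buffer in $F'$ is empty, so $F'$ depends on $\lambda$ only through
$$\langle\lambda,U\rangle-2\beta\|\lambda\|^2+\beta\|\lambda-\mu_e\|^2 .$$
By the definition of $\mu_e$ and (2), this is maximized at $\mu_e$. Substitution gives $F'(x,\mu_e)=F(x,\mu_e)-\beta\|\mu_e-\mu_{e-1}\|^2$. Hence $\Phi$ decreases by at least $\beta\|\mu_e-\mu_{e-1}\|^2$.

Let $\tau$ be the end of a window, and put $Q=\sum_{e\le\tau/w}\|\mu_e-\mu_{e-1}\|^2$. After round $\tau$, for every $x$,
$$S(x)+\max_{\lambda\in\Pi}\langle\lambda,U\rangle-\frac{4L}\gamma-2\beta\le\Phi\le6\sum_{t\le\tau}\varepsilon_t-\beta Q.\tag{3}$$

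*The comparator's score.* Let $x$ be $w$-paced, and let $d_e$ be the sum of $\nu_t(x)$ over window $e$. By (1) and $\mu_e\ge0$, the amount subtracted from $S(x)$ in step 3 is at most
$$\langle\mu_e,d_e\rangle\le\langle\mu_{e-1},d_e\rangle+\beta\|\mu_e-\mu_{e-1}\|^2+\frac{\|d_e\|^2}{4\beta}.$$
We have $\sum_e\|d_e\|^2\le\mathcal V_\tau(x)$ and $1/(4\beta)\le\gamma/(40mL)$. Lemma 3(c) therefore gives
$$S(x)\ge\sum_{t\le\tau}\big(\ell_t(a_t)-\ell_t(x)\big)-\frac{19L}\gamma-\beta Q .$$

The terms $\beta Q$ cancel in (3). By Lemma 3(a),
$$\mathrm{Gap}_\tau(x)\le12\gamma KT+6L+\frac{23L}\gamma+2\beta=O\big(L\sqrt{mKT}+mL^2w\big).$$
Within a window the gap grows by at most $2w$. Lemma 1 completes the proof. ∎

## 5 Results for arbitrary comparators

We now assume nothing about the comparator. It has no windows at whose ends a buffer could be settled, and its burst is unknown. Let $\mathcal X$ be any finite set of mixtures, and set
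$$J=\lceil\log_2T\rceil+2,\qquad\kappa=\sqrt{\ln(3|\mathcal X|)},\qquad\gamma=J^2\sqrt{\frac{mL}{KT}},\qquad\beta=\frac{1000\,mJ^3L}\gamma .$$

### 5.1 Algorithm

For each $x\in\mathcal X$ and each scale $j\in\{0,\dots,J-1\}$, we keep a *copy* $(j,x)$. It has a score $S_t(j,x)$ and a buffer $q_t(j,x)\in[0,2^j]^m$. Estimated overspending flows into the buffer. Whatever spills over the top is charged at the current price, and whatever spills below zero is credited at that price.

Let $P$ be a distribution over copies. Write $P_j$ for the mass of scale $j$, $P(\cdot|j)$ for the conditional distribution on $\mathcal X$, and $\bar x(P)=\sum_{j,x}P(j,x)\,x$ for the mean mixture. Let $\mathrm{kl}(u,v)=u\ln(u/v)-u+v\ge0$. The regularizer of scale $j$ is
$$\Omega_j(P,\lambda)=2^j\sqrt m\,\Big[\kappa^{-1}P_j\,\mathrm{KL}\big(P(\cdot|j)\,\|\,\mathrm{unif}\big)+9\kappa\,\mathrm{kl}(P_j,4^{-j})+\kappa P_j\|\lambda\|^2\Big].$$
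Its last term slows the price only to the extent that large buffers carry weight. This is what lets the bound adapt to each comparator. Define
$$G_t(P,\lambda)=\sum_{j,x}P(j,x)\Big[S_t(j,x)+\langle\lambda,U_t-q_t(j,x)\rangle\Big]-\sum_j\Omega_j(P,\lambda)-\frac5\gamma\mathrm{KL}(\bar x(P)\|\mathrm{unif})-(J+1)\beta\|\lambda\|^2 .$$

We reward movement of the price on all dyadic time scales. For $l\in\{0,\dots,J-1\}$, let $s_l(t)=1+2^l\lfloor(t-1)/2^l\rfloor$. This is the first round of the dyadic block of length $2^l$ that contains $t$. The potential is
$$F_t(P,\lambda)=G_t(P,\lambda)+\beta\sum_{l:\,s_l(t)<t}\|\lambda-\lambda_{s_l(t)}\|^2 .$$

**Algorithm 2.** Initialize $S_1,q_1,U_1$ to zero. For $t=1,\dots,T$:

1. Let $(P^t,\lambda_t)$ maximize $F_t$ over distributions and prices. Set $x_t=\bar x(P^t)$ and draw $a_t\sim p_t$.
2. For each copy, let $y_t(x)=\omega_t(x)c_t(a_t)-\rho\mathbf 1$. Obtain $q_{t+1}(j,x)$ by clipping each coordinate of $q_t(j,x)+y_t(x)$ to $[0,2^j]$. The *spill* is
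$$\sigma_t(j,x)=q_t(j,x)+y_t(x)-q_{t+1}(j,x).$$
3. Update
$$S_{t+1}(j,x)=S_t(j,x)+\ell_t(a_t)(1-\omega_t(x))-\langle\lambda_t,\sigma_t(j,x)\rangle,\qquad U_{t+1}=U_t+c_t(a_t)-\rho\mathbf 1 .$$

For the analysis, we also define $(P^{T+1},\lambda_{T+1})$ as in step 1.

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all $x\in\mathcal X$,*
$$\mathrm{Reg}(x)=O\Big(\Lambda\Big[J^2\sqrt{mKTL}+mJ\sqrt{\ln(3|\mathcal X|)}\,\big(\Delta(x)+1\big)\Big]\Big).$$

The first term depends on the number of experts, through $L$, but not on $|\mathcal X|$. We can therefore discretize the simplex without worsening the $\sqrt{KT}$ term.

### 5.2 Analysis

The bound is trivial if $K>T$ or $\gamma>1$, so we assume $\gamma\in[1/T,1]$. We first show that step 1 is a concave program.

**Lemma 4.** *For any vectors $q(x)\in[0,2^j]^m$, the function $\sum_xP(j,x)\langle\lambda,q(x)\rangle+\Omega_j(P,\lambda)$ is jointly convex in $P$ and $\lambda\in\Pi$.*

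*Proof.* By continuity, it suffices to consider points where $P$ has full support. Take a direction $(\dot P,\dot\lambda)$. Write $\dot P(j,x)=P(x|j)\dot P_j+e_x$, so that $\sum_xe_x=0$. The four terms have the following second derivatives in this direction.

- For $P_j\mathrm{KL}(P(\cdot|j)\|\mathrm{unif})$, it is $\sum_xe_x^2/P(j,x)\ge\|e\|_1^2/P_j$.
- For $\mathrm{kl}(P_j,4^{-j})$, it is $\dot P_j^2/P_j$.
- For $P_j\|\lambda\|^2$, it is at least $2P_j\|\dot\lambda\|^2-4|\dot P_j|\|\dot\lambda\|$, since $\|\lambda\|\le1$.
- For the bilinear term, it is at least $-2\cdot2^j\sqrt m\,\|\dot\lambda\|(\|e\|_1+|\dot P_j|)$.

After division by $2^j\sqrt m$, the total is at least
$$\Big[\frac{\|e\|_1^2}{\kappa P_j}+\kappa P_j\|\dot\lambda\|^2-2\|e\|_1\|\dot\lambda\|\Big]+\Big[\frac{9\kappa\dot P_j^2}{P_j}+\kappa P_j\|\dot\lambda\|^2-(2+4\kappa)|\dot P_j|\|\dot\lambda\|\Big].$$
Both brackets are nonnegative by the AM–GM inequality and $\kappa\ge1$. ∎

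Next we bound $\Phi_t=\max F_t$. Let $\mathcal Q_\tau=\sum_{i=1}^mV\big((\lambda_{t,i})_{t\le\tau}\big)$ be the variation of the prices.

**Lemma 5.** *For every $\tau\le T$,*
$$\Phi_{\tau+1}\le10\sum_{t\le\tau}\varepsilon_t+\frac{mT}\beta-\frac\beta{2J}\mathcal Q_\tau .$$

*Proof.* Let $b$ be the number of levels $l$ with $s_l(t)<t$. By Lemma 4,
$$F_t+\tfrac5\gamma\mathrm{KL}(\bar x(P)\|\mathrm{unif})+(J+1-b)\beta\|\lambda\|^2$$
is concave. Apply (2), and add $(J-b)\beta\|\lambda-\lambda_t\|^2$ to both sides. With $\bar x=\bar x(P)$, this gives
$$G_t(P,\lambda)+\beta\sum_{l=0}^{J-1}\|\lambda-\lambda_{s_l(t)}\|^2\le\Phi_t-\frac5\gamma\mathrm{KL}(\bar x\|x_t)-\beta\|\lambda-\lambda_t\|^2.\tag{4}$$

The update rules give
$$(G_{t+1}-G_t)(P,\lambda)=\big(\ell_t(a_t)+\langle\lambda,c_t(a_t)\rangle\big)(1-\omega_t(\bar x))+\sum_{j,x}P(j,x)\langle\lambda-\lambda_t,\sigma_t(j,x)\rangle .$$
Each coordinate of the spill satisfies $|\sigma_{t,i}(j,x)|\le|y_{t,i}(x)|\le1+\omega_t(x)$. So the last sum is at most $\|\lambda-\lambda_t\|_1\,(2+|1-\omega_t(\bar x)|)$. Using $\|\lambda-\lambda_t\|_1\le2$ and Lemma 2,
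$$\begin{aligned}(G_{t+1}-G_t)(P,\lambda)&\le5|1-\omega_t(\bar x)|+2\sqrt m\,\|\lambda-\lambda_t\|\\&\le\frac5\gamma\mathrm{KL}(\bar x\|x_t)+10\varepsilon_t+\beta\|\lambda-\lambda_t\|^2+\frac m\beta.\end{aligned}\tag{5}$$

If $2^l$ divides $t$, then $s_l(t+1)=t+1$ and $s_l(t)=t+1-2^l$. Otherwise $s_l(t+1)=s_l(t)$. Adding (4) and (5) at the point $(P^{t+1},\lambda_{t+1})$ therefore yields
$$\Phi_{t+1}+\beta\sum_{l:\,2^l\mid t}\|\lambda_{t+1}-\lambda_{t+1-2^l}\|^2\le\Phi_t+10\varepsilon_t+\frac m\beta .$$

Sum over $t\le\tau$ and use $\Phi_1\le0$. The left side collects the squared price increment across every dyadic block contained in $[\tau]$. Each interval of rounds is a disjoint union of at most $2J$ dyadic blocks, and disjoint intervals use different blocks. By Cauchy–Schwarz in each coordinate, the collected squares sum to at least $\mathcal Q_\tau/(2J)$. ∎

It remains to bound the charges paid by a copy whose buffer is at least twice its burst. Without noise, that buffer would never overflow. The following deterministic lemma handles the noise. Its proof is in Appendix B.

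**Lemma 6.** *Let $W>0$ and $\tau\le T$. Let $y_t=g_t+\nu_t$ be real numbers for $t\le\tau$, where $g$ sums to at most $W/2$ on every interval. Starting from $q_1=0$, let $q_{t+1}$ be $q_t+y_t$ clipped to $[0,W]$. Put $\sigma_t=q_t+y_t-q_{t+1}$ and $M_t=\sum_{s<t}\nu_s$. Then for all $z_1,\dots,z_\tau\in[0,1]$,*
$$\sum_tz_t\sigma_t\le\sum_tz_t\nu_t+2W+7J\sqrt{V(z)V(M)} .$$

*Proof of Theorem 4.* Work on the event of Lemma 3, and fix $x\in\mathcal X$ and $\tau\le T$. Let $j$ be the smallest scale with $W:=2^j\ge2\Delta(x)$. It exists because $2^{J-1}\ge2T$, and it satisfies $W\le4\Delta(x)+1$.

By (1), each coordinate of $y_t(x)-\nu_t(x)$ sums to at most $\Delta(x)$ on every interval. Apply Lemma 6 to each resource $i$, with $z_t=\lambda_{t,i}$, and then use AM–GM:
$$\sum_{t\le\tau}\langle\lambda_t,\sigma_t(j,x)\rangle\le\sum_{t\le\tau}\langle\lambda_t,\nu_t(x)\rangle+2mW+\frac\beta{2J}\mathcal Q_\tau+\frac{25J^3}\beta\mathcal V_\tau(x).$$
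Since $25J^3/\beta=\gamma/(40mL)$, Lemma 3(c) gives
$$S_{\tau+1}(j,x)\ge\sum_{t\le\tau}\big(\ell_t(a_t)-\ell_t(x)\big)-\frac{19L}\gamma-2mW-\frac\beta{2J}\mathcal Q_\tau.\tag{6}$$

Let $P$ be the point mass on $(j,x)$. For any price $\lambda$, we have $\Omega_j(P,\lambda)\le\sqrt m\,\kappa W(2+13J)$. The other scales contribute at most $\sum_{j'}9\sqrt m\,\kappa2^{-j'}\le18\sqrt m\,\kappa$. Also $\langle\lambda,q_{\tau+1}(j,x)\rangle\le W$. Since $F_{\tau+1}\ge G_{\tau+1}$,
$$\Phi_{\tau+1}\ge S_{\tau+1}(j,x)+\max_{\lambda\in\Pi}\langle\lambda,U_{\tau+1}\rangle-W-\sqrt m\,\kappa W(13J+20)-\frac{5L}\gamma-(J+1)\beta.\tag{7}$$

Combine (6), (7), Lemma 5 and Lemma 3(a). The terms in $\mathcal Q_\tau$ cancel, leaving
$$\mathrm{Gap}_\tau(x)\le20\gamma KT+10L+\frac{mT}\beta+\frac{24L}\gamma+(J+1)\beta+O(mJ\kappa W).$$
Each of the first five terms is $O(J^2\sqrt{mKTL})$. Lemma 1 completes the proof. ∎

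### 5.3 Consequences

**Corollary 1.** *Let $m$ be fixed. For a suitable choice of $\mathcal X$ in each case, Algorithm 2 satisfies the following with probability at least $1-\delta$:*

*(a)* $\mathrm{Reg}(h)=\tilde O\big(\Lambda(\sqrt{KT\ln N}+\Delta(h)\sqrt{\ln N})\big)$ *for each of $N\ge2$ experts $h$;*

*(b)* $\mathrm{Reg}(x)=\tilde O\big(\Lambda(\sqrt{KT}+\sqrt K\,\Delta(x))\big)$ *for every fixed distribution $x$.*

*Proof.* For (a), let $\mathcal X$ consist of the $N$ point masses.

For (b), let $\mathcal X$ consist of the distributions whose coordinates are multiples of $1/(KT)$. Then $\ln|\mathcal X|\le K\ln(KT+1)$. Given $x$, round its non-null coordinates down and move the remaining mass to the null arm. No cost increases, so the burst does not increase. The total reward falls by at most $\Lambda$. ∎

For constant $\Lambda$, Section 3 shows that (b) is optimal up to logarithmic factors when $3\le K\le T$ and either $\Delta\le\sqrt T$ or $\Delta\le T/K^2$. It shows the same for (a) when $N\ge K\ge3$ and $T\ge\max\{K\ln N,\,2\Delta\log_2N\}$.

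**Structured costs.** Call $x$ *budget-feasible* if $\sum_tc_t(x)\le\rho T\mathbf 1$. Part (b) covers the following cases with no tuning and with arbitrary rewards.

- Suppose the costs repeat with a period $w$ that divides $T$. Every complete period has nonpositive excess, so all budget-feasible $x$ have $\Delta(x)\le w$.
- Suppose a fixed collection of cost functions arrives in uniformly random order. Apply the inequality of Hoeffding (1963) for sampling without replacement to every arm, resource and interval. With probability at least $1-\delta$, all budget-feasible $x$ have $\Delta(x)\le\sqrt{T\ln(KmT^2/\delta)}$.
- If the costs are then changed to $c'$ with $\sum_t\max_a\|c'_t(a)-c_t(a)\|_\infty\le C$, each burst grows by at most $C$.

**Earth mover's distance.** Let $m=1$. The comparators of Braverman et al. (2025) admit $d_t\in[0,\rho]$ such that $E_t=\sum_{s\le t}(c_s(x)-d_s)$ satisfies $E_T=0$ and $\sum_t|E_t|\le D$. The sequence $E$ starts at $0$ and moves by at most $1$ per round, so $D\ge\frac12\max_tE_t^2$. Hence
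$$\Delta(x)\le2\max_t|E_t|\le\sqrt{8D}.$$
The two sides can be far apart. If $\rho=1/2$ and the cost alternates between $1$ and $0$ in blocks of length $w/2$, then $\Delta(x)=w/4$ while $\sqrt D=\Theta(\sqrt{wT})$.

## 6 Discussion

We have shown that, for a fixed class of comparators, uneven spending adds to the regret of adversarial BwK a term proportional to the largest burst. Up to logarithmic factors, this term does not grow with the horizon, and the learner need not know the burst. Several questions remain.

The first is computational. Algorithm 2 works with $J|\mathcal X|+m$ variables. This is nearly linear in the number of experts, but exponential in $K$ for fixed distributions. We do not know whether Corollary 1(b) can be achieved in polynomial time.

The second concerns many arms. Our bounds for general bursts need not match when $\Delta$ exceeds both $\sqrt T$ and $T/K^2$. Also, Corollary 1 gives the term $\sqrt K\,w$ for an unknown window, whereas Theorem 3 gives $w$ for a known one. We do not know whether this difference is necessary.

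Finally, our lower bounds use one resource and $\rho=1/2$. We make no claim of optimality in $m$, in $\rho$, or in the logarithmic factors.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 2018.

S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

A. Blum and H. Shao. Online learning with primary and secondary losses. In *NeurIPS*, 2020.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

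S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. *JMLR*, 2019.

M. Castiglioni, A. Celli, and C. Kroer. Online learning with knapsacks: The best of both worlds. In *ICML*, 2022.

R. Cruz. A calculus for network delay, part I. *IEEE Transactions on Information Theory*, 1991.

G. Fikioris and É. Tardos. Approximately stationary bandits with knapsacks. In *COLT*, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

N. Immorlica, K. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.

V. Kanade, Z. Liu, and B. Radunović. Distributed non-stochastic experts. In *NIPS*, 2012.

T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. In *COLT*, 2020.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.

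M. Krasnosel'skii and A. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.

N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. In *ICML*, 2019.

S. Liu, J. Jiang, and X. Li. Non-stationary bandits with knapsacks. In *NeurIPS*, 2022.

S. Mannor, J. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

Y. Seldin and G. Lugosi. A lower bound for multi-armed bandits with expert advice. In *EWRL*, 2016.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In *NeurIPS*, 2024.

F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, and N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.

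L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 1936.

## A Proof of Lemma 3

Let $v_t(h)=\sum_a\xi_{t,h}(a)/(p_t(a)+\gamma)$. Then
$$\tfrac12\le v_t(h)\le\tfrac1\gamma,\qquad\omega_t(h)\le\tfrac1\gamma,\qquad\mathbb E_t\omega_t(h)\le1,\qquad\mathbb E_t\omega_t(h)^2\le v_t(h).$$

Suppose $Y_t\ge0$ is adapted, $\theta>0$ and $\theta Y_t\le1$. Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp\sum_t(\theta Y_t-\theta\mathbb E_tY_t-\theta^2\mathbb E_tY_t^2)$ is a supermartingale. By Ville's inequality, for a fixed first round $s$ and except with probability $e^{-L}$,
$$\sum_{t=s}^\tau Y_t\le\sum_{t=s}^\tau\big(\mathbb E_tY_t+\theta\,\mathbb E_tY_t^2\big)+\frac L\theta\qquad\text{for all }\tau.\tag{8}$$

For part (a), take $Y_t=\varepsilon_t$ and $\theta=1$, and note that $\mathbb E_t\varepsilon_t^2\le\mathbb E_t\varepsilon_t\le\gamma K$.

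For part (b), take $Y_t=\omega_t(h)$ and $\theta=\gamma$, for each $h$ and each first round $s$. Then average over $h$.

For part (c), fix an expert $h$. Because losses are at least $1$,
$$\mathbb E_t[\ell_t(a_t)\omega_t(h)]=\ell_t(h)-\gamma\sum_a\frac{\xi_{t,h}(a)\ell_t(a)}{p_t(a)+\gamma}\le\ell_t(h)-\gamma v_t(h).$$
Apply (8) with $\theta=\gamma/18$ to $Y_t=(\ell_t(a_t)+\langle\lambda_t,c_t(a_t)\rangle)\,\omega_t(h)$. Since $Y_t\le3\omega_t(h)$, we have $\mathbb E_tY_t^2\le9v_t(h)$. This gives
$$\sum_{t\le\tau}\big(\ell_t(a_t)\omega_t(h)+\langle\lambda_t,\nu_t(h)\rangle\big)\le\sum_{t\le\tau}\ell_t(h)-\frac\gamma2\sum_{t\le\tau}v_t(h)+\frac{18L}\gamma.\tag{9}$$
Applying (8) with $\theta=\gamma^2$ to $Y_t=\omega_t(h)^2$ gives
$$\sum_{t\le\tau}\omega_t(h)^2\le2\sum_{t\le\tau}v_t(h)+\frac L{\gamma^2}.\tag{10}$$

To control the variation, we use the self-normalized argument of Bercu and Touati (2008). Fix a resource $i$, and write $\nu_t=\nu_{t,i}(h)$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. Hence, for every real $\theta$,
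$$\mathbb E_t\exp\Big(\theta\nu_t-\tfrac{\theta^2}2\big(\nu_t^2+\mathbb E_t\nu_t^2\big)\Big)\le1 .$$

We have $\nu_t^2\le\omega_t(h)^2+1$ and $\mathbb E_t\nu_t^2\le v_t(h)$. So on a nonempty interval $I$, the sum of $\nu_t^2+\mathbb E_t\nu_t^2$ is at most
$$Z_I=\sum_{t\in I}\big(\omega_t(h)^2+3v_t(h)\big)\in[1,4T^3].$$
For fixed $I$ and $\theta>0$, Markov's inequality gives $|\sum_{t\in I}\nu_t|\le\theta Z_I/2+L/\theta$, except with probability $2e^{-L}$.

Require this for every $\theta=2^{-u}\sqrt L$, where $u\ge0$ is an integer with $4^u\le4T^3$. There are at most $2T$ such values. Choosing $u$ with $4^u\le Z_I<4^{u+1}$ gives $(\sum_{t\in I}\nu_t)^2\le4LZ_I$. Now sum over disjoint intervals and over resources, and use (10):
$$\mathcal V_\tau(h)\le4mL\Big(5\sum_{t\le\tau}v_t(h)+\frac L{\gamma^2}\Big).$$

Multiply this by $\gamma/(40mL)$ and add (9). The sums of $v_t(h)$ cancel, which proves (c) for $h$. The claim extends to mixtures because $\mathcal V_\tau$ is convex and all other terms are linear.

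The total failure probability is at most $(1+NT+2N+4NmT^3)e^{-L}\le\delta$. ∎

## B Proof of Lemma 6

**A Young-type inequality.** For any real sequence $f_1,\dots,f_\tau$,
$$\Big|\sum_t(f_t-f_1)\nu_t\Big|\le J\sqrt{V(f)V(M)}.\tag{11}$$
To see this, put $s_J(t)=1$ and write
$$f_t-f_1=\sum_{l=0}^{J-1}\big(f_{s_l(t)}-f_{s_{l+1}(t)}\big).$$
Fix $l$ and a dyadic block of length $2^{l+1}$. The $l$-th summand is zero on the left half of the block. On the right half it is constant, and equals the increment of $f$ across the left half.

Level $l$ therefore contributes a sum of products of increments of $f$ and of $M$, each taken over non-overlapping intervals. By Cauchy–Schwarz, its absolute value is at most $\sqrt{V(f)V(M)}$. Summing over $l$ proves (11).

**Epochs.** Partition $[\tau]$ into epochs as follows. An epoch that starts at round $s$ *closes* at the first round $t$ with $|M_{t+1}-M_s|\ge W/4$. The last epoch may remain open. Let $E$ be the number of epochs, and let $d_e$ be the sum of $\nu_t$ over epoch $e$. Then
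$$\sum_ed_e^2\le V(M),\qquad W\sqrt{E-1}\le4\sqrt{V(M)}.\tag{12}$$

**Overflow in an epoch.** Let $O_e$ be the sum of the positive spills in epoch $e$. First consider the rounds of the epoch other than its closing round. On any interval of these rounds, $\nu$ sums to at most $W/2$, so $y$ sums to at most $W$.

Suppose one of these rounds has a positive spill, and let $t'$ be the last that does. Then $q_{t'+1}=W$. We claim that no earlier round of the epoch has a negative spill. Otherwise, let $t''<t'$ be the last such round. Then $q_{t''+1}=0$, and
$$\sum_{t''<t\le t'}y_t=W+\sum_{t''<t\le t'}\sigma_t>W,$$
which is a contradiction. Hence, if the epoch starts at $s$, the positive spills of these rounds sum to
$$\sum_{t=s}^{t'}\sigma_t=\sum_{t=s}^{t'}y_t-(W-q_s)\le W .$$

An open epoch thus has $O_e\le W$. A closing round $t$ spills at most $W/2+|\nu_t|\le3W/4+|d_e|$. A closed epoch has $W\le4|d_e|$, and so $O_e\le7W/4+|d_e|\le8|d_e|$.

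**Summation.** Define $q^*_1=0$ and $q^*_{t+1}=\max\{0,q^*_t+g_t\}$. Each $q_t^*$ is the sum of $g$ over a possibly empty interval, so $q^*_t\in[0,W/2]$. Let $B_t=q^*_t-q_t$. Then $B_1=0$, $|B_t|\le W$, and
$$\sigma_t\le\nu_t+B_{t+1}-B_t .$$

Let $z'_t$ be the minimum of $z$ over the epoch containing $t$. The successive values of $z'$ form a subsequence of $z$, so $V(z')\le V(z)$. Let $o_e$ be the maximum minus the minimum of $z$ on epoch $e$. Then $o_e\le1$ and $\sum_eo_e^2\le V(z)$. Since $z'\ge0$,
$$\sum_tz_t\sigma_t\le\sum_eo_eO_e+\sum_tz'_t(B_{t+1}-B_t)+\sum_tz'_t\nu_t .$$

Write $A=\sqrt{V(z)V(M)}$. We bound the three sums in turn.

- By the overflow bounds, (12) and Cauchy–Schwarz, the first is at most $W+8A$.
- The sequence $z'$ changes at most $E-1$ times. By summation by parts and (12), the second is at most $W+W\sqrt{(E-1)V(z')}\le W+4A$.
- Apply (11) to $z'$ and to $z$, and use $|z'_1-z_1|\,|M_{\tau+1}|\le A$. The third is at most $\sum_tz_t\nu_t+(2J+1)A$.

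The total is at most $\sum_tz_t\nu_t+2W+(2J+13)A$. Since $J\ge3$, we have $2J+13\le7J$. ∎
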